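\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,xspace,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\name}{\textsc{Selvage}\xspace}
\newcommand{\embroid}{\textsc{Embroid}\xspace}
\newcommand{\one}[1]{\mathbf 1\{#1\}}
\newcommand{\E}{\mathbb E}
\newcommand{\Nb}{\mathcal N}
\newcommand{\Jeff}{J_{\mathrm{eff}}}
\newcommand{\Rind}{R_{\mathrm{ind}}}
\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator{\artanh}{artanh}

\title{Selvage: Conservatively Weighted Neighborhood Voting\\ Is Safe in Every Attractive Potts Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\embroid (Guha et al., 2023) corrects the predictions of a language model (LM) by letting nearest neighbors in several embedding spaces vote. Its analysis treats the votes as conditionally independent, although neighbors are related to each other and tend to share mistakes. We show that in attractive, class-symmetric Potts models with given direct couplings, conditional independence is the \emph{worst case}. Take several networks, each tying a label to one voter, and weight each voter by its accuracy in its own network. Now let the networks share variables, and add any further attractive interactions. Our main theorem says that the error and the cross-entropy of the weighted vote are at most their values for independent voters. It holds for any number of classes, on any hypergraph, and at any interaction strength. We use it to solve prompt-patching exactly in this model class. Given lower bounds on the direct couplings around a sample and an upper bound on the total coupling of its own prediction, we find the largest accuracy gain that any method can guarantee. A one-hop vote attains that gain and never lowers the probability of being correct. The bounds are inputs, and we do not estimate them. Deeper inference can lose this safety: exact two-hop belief propagation with conservative parameters can be worse than the unpatched LM.
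\end{abstract}

\section{Introduction}

When an LM labels a dataset in a domain such as law or medicine, there are often too few gold labels to check its work. Guha et al.~\cite{embroid} proposed \emph{prompt-patching}, which repairs the LM's predictions using unlabeled data. They asked for patches that come with a theory, run quickly, and seldom make things worse. Their method, \embroid, combines the prediction on a sample with the predictions on its nearest neighbors under several embeddings. It improved the original prompt in 72--91\% of their trials, depending on the LM.

The existing theory does not account for this reliability. It assumes that the neighbors' predictions are independent given the sample's label. But neighbors of a sample are often neighbors of each other, different embeddings retrieve related texts, and an LM tends to repeat a mistake on similar inputs. Such dependence makes voters err together. It is also hard to model, since it can run through the whole dataset and through features that no available embedding captures. Can a patch ignore all of it and still come with a guarantee?

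We show that it can, provided the interactions favor agreement and treat all classes alike. These are the attractive Potts models, a classical description of smooth labelings~\cite{besag}. The key is the choice of weights. Each voter should be weighted by the accuracy it would have through its \emph{own share} of the interactions, rather than by its marginal accuracy. With those weights, the vote is at least as good as it would be under conditional independence, whatever the rest of the model is.

This is a statement about a fixed, misspecified rule. It would not be enough to show that extra interactions give an ideal decoder more information, because our decoder does not know that they exist. Indeed, the statement for a general fixed Bayes rule is false. We give a depth-two tree on which raising the smoothness makes that rule worse than no patch at all.

We make three contributions.
\begin{enumerate}
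\item A comparison inequality for attractive Potts models: gluing together the networks of independent voters never hurts their weighted vote (Theorem~\ref{thm:main}). It covers any number of classes, an extension that \cite{embroid} left to future work.
\item The exact gain that can be guaranteed at a sample from local bounds on the couplings, and a one-hop vote, \name, that attains it (Theorem~\ref{thm:patch}).
\item Counterexamples showing that the guarantees can fail for marginal weights, for two-hop belief propagation, and for positive parity interactions (Section~\ref{sec:ablations}).
\end{enumerate}

\section{Related work}

\paragraph{Correcting predictions without labels}
The closest result is the information-gain bound of \cite{embroid}, which concerns two classes and conditionally independent neighbors. Analyses of self-training and weak-to-strong generalization instead use expansion assumptions~\cite{wei,lang}. He and Huang~\cite{hehuang} find the minimax correction of an arbitrary teacher under a Laplacian smoothness budget. They need no probabilistic model, and their guarantee is for squared loss averaged over inputs. We assume a model, and obtain guarantees for classification error and cross-entropy at each sample.

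\paragraph{Dependent voters}
For independent voters, the optimal weights and their error are well understood~\cite{nitzan,berend}. Work on dependent voters usually fixes the marginal accuracies. Dependence is then a hazard~\cite{bala,kohli}, to be either learned~\cite{varma} or assumed small~\cite{ladha,hkm}. We fix the direct couplings instead, and allow dependence that is unknown and arbitrarily strong. To our knowledge, the resulting inequality is new.

\paragraph{Comparison inequalities}
For one voter, Theorem~\ref{thm:main} reduces to the classical monotonicity of two-point functions~\cite{gks,grimmett}. Evans et al.~\cite{ekps} compare an Ising tree with independent paths. They duplicate shared edges and bound the information from above, whereas we divide shared couplings and bound the loss of a fixed rule. Our proof uses the random-cluster representation~\cite{es,grimmett}, the FKG inequality~\cite{fkg}, the standard edge-by-edge monotone coupling (see~\cite{dc}), and Blackwell's comparison of experiments~\cite{blackwell}. For two classes, Lemma~\ref{lem:merge} is an instance of the extremality of randomized response~\cite{kov}. The main new step is Lemma~\ref{lem:rewire}, which replaces a subnetwork by a direct edge inside an arbitrary attractive environment.

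\section{Problem setup and background}

\paragraph{Problem setup}
Each sample $x_i$ of a fixed dataset has an unknown label $y_i\in[q]$ and an observed LM prediction $\lambda_i\in[q]$, where $q\ge2$. We have $N$ embeddings, and $\mathrm{NN}_j(x)$ indexes the $k$ nearest neighbors of $x$ under embedding $j$, excluding $x$ itself. A \emph{patch} is any rule, possibly randomized, that estimates a label from all the predictions and embeddings. The inputs and embeddings are fixed throughout. Probabilities refer to labels and predictions.

\paragraph{Attractive models}
Let $V$ be a finite set of $[q]$-valued variables. It may contain labels, predictions and latent variables. A \emph{network} $G$ is a finite list of edges $e\subseteq V$, $|e|\ge2$, with couplings $J_e\in[0,\infty]$. It defines the attractive Potts model
\begin{equation}\label{eq:potts}
\Pr\nolimits_G(\sigma)\ \propto \prod_{e:\ \sigma\text{ is not constant on }e} e^{-J_e},\qquad \sigma\in[q]^V .
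\end{equation}
We write $G+G'$ for the concatenation of two lists. Edges may be repeated, and an edge of coupling $J+J'$ is equivalent to two copies with couplings $J$ and $J'$. The model is symmetric in the classes, so every variable is marginally uniform. With balanced classes and nonnegative accuracy parameters, the basic label model of \cite{embroid} is the case in which $q=2$ and $G$ is a star.

\paragraph{Weighted voting background}
A single edge $\{y,\lambda\}$ of coupling $w$ acts as the symmetric channel
\[
K_w(c\mid y)=\frac{e^{w\one{c=y}}}{e^w+q-1}.
\]
The \emph{effective coupling} between $y$ and $\lambda$ in a network $H$ is the coupling of the single edge with the same accuracy:
\[
\Jeff(H;y,\lambda)=\log\frac{(q-1)\Pr_H(\lambda=y)}{\Pr_H(\lambda\ne y)} .
\]
Given votes $\lambda=(\lambda_1,\dots,\lambda_r)$ and weights $w=(w_1,\dots,w_r)\ge0$, define
\begin{equation}\label{eq:vote}
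S_c(\lambda)=\sum_{i}w_i\one{\lambda_i=c},\qquad
\hat p_w(c\mid\lambda)=\frac{e^{S_c(\lambda)}}{\sum_{d}e^{S_d(\lambda)}} .
\end{equation}
The loss $\ell(p,y)$ is either the cross-entropy $-\log p(y)$ or the zero-one loss $\one{\arg\max p\ne y}$, with ties broken by a fixed order on $[q]$.

Suppose that $y$ is uniform and that, given $y$, the votes are independent with $\lambda_i\sim K_{w_i}(\cdot\mid y)$. Then $\hat p_w$ is the posterior of $y$, so it minimizes both expected losses. We call its expected loss in this model the \emph{independent risk} $\Rind^\ell(w)$, and write $\Rind^{01}(w)$ for the zero-one case. It depends only on $q$ and $w$.

\section{\name}

\name takes a lower bound $\alpha_j\ge 0$ on the coupling that embedding $j$ contributes between the labels of neighbors. It also takes bounds $0\le h\le\bar h<\infty$ on the reliability of the LM. For a sample $x_0$, let $\Nb=\bigcup_j\mathrm{NN}_j(x_0)$, and for $i\in\Nb$ set
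\begin{equation}\label{eq:weights}
a_i=\sum_{j=1}^N\alpha_j\one{i\in\mathrm{NN}_j(x_0)},\qquad
w_i=\log\frac{e^{a_i+h}+q-1}{e^{a_i}+e^{h}+q-2}.
\end{equation}
The weight $w_i$ is the effective coupling of the isolated path $y_0,y_i,\lambda_i$ with couplings $a_i$ and $h$.

\begin{algorithm}[h]
\caption{\name}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} LM predictions, neighbor lists, bounds $\alpha_1,\dots,\alpha_N,h,\bar h$
\FORALL{samples $x_0$}
\STATE Compute $w_i$ for $i\in\Nb$ by eq.~\eqref{eq:weights}
\STATE Set $\hat y_0=\arg\max_c\big[\bar h\one{\lambda_0=c}+\sum_{i\in\Nb}w_i\one{\lambda_i=c}\big]$
\ENDFOR
\STATE \textbf{Output:} the patched labels
\end{algorithmic}
\end{algorithm}

Given the neighbor lists, Algorithm~\ref{alg} takes $O(Nk+q)$ time per sample. It differs from \embroid in two main ways. It does not round each embedding's neighborhood to a single vote, and it takes its weights from the supplied bounds rather than from the triplet method~\cite{fu}.

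\section{Theoretical analysis}

We first state the general inequality and then apply it to \name. The proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}[Conditional independence is the worst case]\label{thm:main}
Let $q\ge2$, $y\in V$ and $\lambda_1,\dots,\lambda_r\in V\setminus\{y\}$. Let $H_1,\dots,H_r$ be networks on $V$ with finite couplings, and suppose that
\[
0\le w_i\le\Jeff(H_i;y,\lambda_i)\qquad\text{for every }i.
\]
Let $H_0$ be any network on $V$, and put $G=H_0+H_1+\dots+H_r$. Then, for both zero-one loss and cross-entropy,
\[
\E_G\,\ell\big(\hat p_w(\cdot\mid\lambda),y\big)\ \le\ \Rind^\ell(w).
\]
\end{theorem}

Equality holds when $H_0$ is empty, the $H_i$ meet only at $y$, and each $w_i$ equals its effective coupling. In general the $H_i$ may overlap and contain cycles, and $H_0$ is unrestricted. The bound is linear in the joint law, so it also holds for mixtures of such models.

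The proof has two steps. First we replace each $H_i$ by a direct edge $\{y,\lambda_i\}$ together with some hard equality constraints, in a way that cannot lower the loss. The voters then fall into blocks that vote in unison, and the block is as reliable as the sum of its weights indicates. Second, we show that the single vote of a block can simulate independent votes for all its members.

\paragraph{The best guaranteed improvement}
Fix a sample $x_0$, and consider the following conditions on a network that contains all labels and predictions.
\begin{itemize}
\item[(A1)] For each $i\in\Nb$ there is an edge $\{y_0,y_i\}$ of coupling at least $a_i$.
\item[(A2)] For each $i\in\Nb\cup\{0\}$ there is an edge $\{y_i,\lambda_i\}$ of coupling at least $h$.
\item[(A3)] The couplings of all edges that contain $\lambda_0$ sum to at most $\bar h$.
\end{itemize}
Write $w_\Nb=(w_i)_{i\in\Nb}$, and define
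\[
\Gamma=\frac{q-1}{e^{\bar h}+q-1}-\Rind^{01}(\bar h,w_\Nb).
\]

\begin{theorem}\label{thm:patch}
\begin{itemize}
\item[(i)] In every attractive model \eqref{eq:potts} that satisfies (A1)--(A3), Algorithm~\ref{alg} has
\[
\Pr(\hat y_0\ne y_0)\ \le\ \Pr(\lambda_0\ne y_0)-\Gamma .
\]
There is such a model in which no patch gains more than $\Gamma$. Moreover $\Gamma\ge0$, and $\Gamma>0$ if and only if $\sum_{i\in\Nb}w_i>\bar h$.
\item[(ii)] In every attractive model that satisfies (A1) and (A2), the vote \eqref{eq:vote} with weights $(h,w_\Nb)$ has expected loss at most $\Rind^\ell(h,w_\Nb)$, for both losses. There is such a model in which no patch has smaller expected loss.
\end{itemize}
\end{theorem}

The theorem has several consequences.
\begin{itemize}
\item \textbf{Safety.} The patch does not lower the probability of being correct at any sample where the bounds hold. The model may contain any other attractive interactions consistent with (A3). These include edges among neighbors, embeddings that the user lacks, latent topics, and edges between predictions that make the LM repeat its mistakes.
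\item \textbf{When patching is possible.} Conditions (A1)--(A3) suffice to guarantee a strict improvement exactly when $\sum_iw_i>\bar h$. No method obtains a better guarantee from them, even if it reads every prediction in the dataset.
\item \textbf{Size of the gain.} Let $q=2$, and let the LM err independently with probability $0.25$, so that $h=\bar h=\log3$. Take ten neighbors with $a_i=\log4$. Then $w_i=\log(13/7)$. With $X\sim\mathrm{Binomial}(10,0.65)$, the patched error is at most $\Pr(X\le4)+\frac14\Pr(X=5)<0.134$, whatever other attractive edges join the labels.
\item \textbf{Information gain.} Suppose that the only edge at $\lambda_0$ is $\{y_0,\lambda_0\}$, with coupling $h$. Conditional entropy is at most cross-entropy. So by (ii), the information gain $H(y_0\mid\lambda_0)-H(y_0\mid\lambda_0,\lambda_\Nb)$ is at least its value for independent neighbors with weights $w_\Nb$.
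\end{itemize}

\section{Ablations}\label{sec:ablations}

We now change the weights, the depth of the rule, and the type of interaction, one at a time. Each change can break the guarantee. In this section $q=2$ and the classes are $\pm1$.

\paragraph{Marginal weights}
Let $\frac12<M<\beta<1$, and let the LM be correct independently with probability $\beta$. Force the labels of $r$ neighbors to be equal, and join each to $y_0$ with coupling $\frac1r\log\frac M{1-M}$. Their common label equals $y_0$ with probability $M$. Each neighbor's prediction therefore has a marginal accuracy for $y_0$ that exceeds $\frac12$ and does not depend on $r$.

If we weight by marginal accuracies, then by the law of large numbers the vote returns the neighbors' common label with probability tending to one. Its error tends to $1-M$, which is larger than the LM's error $1-\beta$. This is the familiar overcounting of correlated evidence.

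\paragraph{Deeper inference}
\name uses the Bayes rule of a star with conservative parameters. One might expect the Bayes rule of a larger graph with conservative parameters to be safe as well.

\begin{proposition}\label{prop:twohop}
There are a depth-two tree of labels rooted at $y_0$ and couplings $J\le J^*$ on it with the following property. Let the LM be correct independently with known probability $0.9$ at every sample. If the labels follow $J^*$, then the Bayes rule for $y_0$ computed under $J$ has error strictly greater than $0.1$.
\end{proposition}

The excess error in our construction is small. It does show that Theorem~\ref{thm:main} cannot be extended to Bayes rules of networks $H_i$ that carry two voters each.

\paragraph{Parity interactions}
Griffiths' inequalities~\cite{gks} allow a positive coupling on any product of spins. Theorem~\ref{thm:main} does not extend to that class. Four independent voters of accuracy $0.9$ have majority error $0.028$. Multiply their law by $\exp(K\lambda_1\lambda_2\lambda_3\lambda_4)$. As $K\to\infty$, this conditions on an even number of mistakes, and the error tends to
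\[
\frac{0.0243+0.0001}{0.6561+0.0486+0.0001}>0.034 .
\]

\section{Conclusion}

In attractive Potts models, a vote weighted by direct couplings performs at least as well as a calculation under conditional independence predicts. Given valid local bounds on those couplings, this yields a fast patch for any number of classes that is safe and has the best possible guarantee. The results assume class symmetry, so they do not cover an LM that favors one class. They concern a variant of \embroid with supplied bounds, and we report no experiments. We leave open how to obtain such bounds from unlabeled data when the other interactions are unknown, and whether safety survives \embroid's rounding of each neighborhood to one vote.

\appendix

\section{Notation}

\begin{center}\small
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$q$, $V$ & Number of classes; set of variables.\\
$G$, $H$, $J_e$ & Networks; the coupling of edge $e$.\\
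$K_w$, $\Jeff$ & Symmetric channel of coupling $w$; effective coupling.\\
$\hat p_w$, $\Rind^\ell(w)$ & Weighted vote; its risk for independent voters.\\
$\omega$, $\phi_G$ & Configuration of open edges; its random-cluster law.\\
$L$, $\bar L$ & Loss as a function of $\sigma$; its mean given $\omega$.\\
$\Risk(G)$ & Mean of $L$ under $G$.\\
\bottomrule
\end{tabular}
\end{center}

\section{Random-cluster background}\label{app:rc}

This material is standard for graphs~\cite{es,grimmett}. We include the short arguments, since our edges may contain more than two variables.

Let $p_e=1-e^{-J_e}$. A configuration $\omega$ declares each edge open ($\omega_e=1$) or closed ($\omega_e=0$). Its \emph{clusters} are the connected components of $V$ under the open edges, and $\kappa(\omega)$ is their number. Define
\[
\phi_G(\omega)\ \propto\ q^{\kappa(\omega)}\prod_ep_e^{\omega_e}(1-p_e)^{1-\omega_e}.
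\]
We use four facts.
\begin{itemize}
\item[(F1)] Drawing $\omega\sim\phi_G$ and giving each cluster an independent uniform class produces $\sigma\sim\Pr_G$.
\item[(F2)] Conditioning on the states of some edges is the same as \emph{freezing} them, that is, setting their couplings to $\infty$ if open and to $0$ if closed.
\item[(F3)] Increasing functions of $\omega$ are nonnegatively correlated under $\phi_G$.
\item[(F4)] The probability of an increasing event is nondecreasing in every coupling.
\end{itemize}

For (F1), write the factor of $e$ in \eqref{eq:potts} as $(1-p_e)+p_e\one{\sigma\text{ is constant on }e}$ and expand the product. Fact (F2) is immediate from the definition.

For (F3) and (F4), first take all $p_e\in(0,1)$. Given the other edges, the odds that $e$ is open are $q^{1-c}p_e/(1-p_e)$, where $c$ is the number of clusters of the other edges that meet $e$. These odds are nondecreasing in $\omega$, so $\log\phi_G$ is supermodular. The FKG theorem~\cite{fkg} states that a positive measure on a finite Boolean cube with supermodular logarithm satisfies (F3). Raising a coupling multiplies $\phi_G$ by an increasing function, so (F4) follows from (F3). Both facts extend to $p_e\in[0,1]$ by continuity.

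Finally, let $t<1$ be the $\phi_H$-probability that $y$ and $\lambda$ lie in the same cluster. By (F1), $\Pr_H(\lambda=y)=t+(1-t)/q$, and therefore
\begin{equation}\label{eq:eff}
e^{\Jeff(H;y,\lambda)}-1=\frac{qt}{1-t}.
\end{equation}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix the weights, and let $L(\sigma)=\ell(\hat p_w(\cdot\mid\lambda),y)$. Changing a vote to the value of $y$ does not increase any difference $S_c-S_y$. So for both losses,
\begin{equation}\label{eq:mono}
\text{$L$ does not increase when any set of variables is overwritten by the value of $y$.}
\end{equation}
Let $\bar L(\omega)$ be the mean of $L$ when the clusters of $\omega$ receive independent uniform classes. By (F1), $\Risk(G):=\E_GL$ is the mean of $\bar L$ under $\phi_G$. The function $L$ stays fixed while we modify the network.

\begin{lemma}[Exploration]\label{lem:explore}
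Let $\lambda\in V\setminus\{y\}$, and let $\phi$ be the random-cluster measure of a network $F+H+e^*$, where $e^*=\{y,\lambda\}$. Let $C$ be the event that $y$ and $\lambda$ are joined by open edges of $H$. For $b\in\{0,1\}$,
\[
\E_\phi[\bar L\mid C,\ \omega_{e^*}=1]\ \le\ \E_\phi[\bar L\mid C^c,\ \omega_{e^*}=b],
\]
provided both conditioning events have positive probability.
\end{lemma}

\begin{proof}
We couple a configuration $\omega^+$, having the conditional law on the left, with a configuration $\omega^-$, having the conditional law on the right.

Start with only $e^*$ revealed, so $\omega^+_{e^*}=1\ge b=\omega^-_{e^*}$. Let $U$ be the set of variables joined to $y$ by revealed edges that are open in $\omega^+$. Initially $U=\{y,\lambda\}$. While some unrevealed edge meets $U$, take the first such edge $e$ in a fixed order. Reveal it in both configurations, each according to its own conditional law given its own revealed states, using one fresh uniform random variable for both. Then update $U$. The choice of $e$ depends only on the past, so this sequential sampling preserves both laws.

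Let $\xi^+$ and $\xi^-$ be the revealed states, and suppose that $\xi^+\ge\xi^-$. The event $C$ is increasing, so (F2)--(F4) give
\[
\phi(\omega_e=1\mid\xi^+,C)\ \ge\ \phi(\omega_e=1\mid\xi^+)\ \ge\ \phi(\omega_e=1\mid\xi^-)\ \ge\ \phi(\omega_e=1\mid\xi^-,C^c).
\]
Hence $\xi^+\ge\xi^-$ holds throughout.

When the process stops, the revealed edges are exactly those that meet $U$. Any of them that is not contained in $U$ is closed in $\omega^+$, and therefore also in $\omega^-$. In both configurations, every open path from $y$ thus stays in $U$ and uses only revealed edges. So the revealed states already decide whether $C$ holds, and conditioning on $C$ or $C^c$ has no further effect.

No open edge joins $U$ to its complement, so $\kappa$ is the sum of the cluster counts inside and outside $U$. In both configurations, the unrevealed edges therefore have the random-cluster law of the network induced on $V\setminus U$. Sample them identically.

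The two configurations now have the same clusters outside $U$. The set $U$ is the cluster of $y$ in $\omega^+$ and is a union of clusters in $\omega^-$. Give the clusters of $\omega^-$ independent uniform classes, and then overwrite $U$ by the value of $y$. The result gives independent uniform classes to the clusters of $\omega^+$. By \eqref{eq:mono}, $\bar L(\omega^+)\le\bar L(\omega^-)$. Taking expectations proves the lemma.
\end{proof}

\begin{lemma}[Rewiring]\label{lem:rewire}
Let $\lambda\in V\setminus\{y\}$, let $F$ be any network, and let $H$ have finite couplings. Let $e^*=\{y,\lambda\}$ be a new edge whose coupling $u$ satisfies $0<u\le\Jeff(H;y,\lambda)$. Then there is a network $H'$, obtained by freezing every edge of $H$, such that
\[
\Risk(F+H)\ \le\ \Risk(F+H'+e^*).
\]
\end{lemma}

\begin{proof}
Let $\phi$ and $C$ be as in Lemma~\ref{lem:explore}. For $b\in\{0,1\}$ put
\[
c_b=\phi(C,\ \omega_{e^*}=b),\qquad d_b=\phi(C^c,\ \omega_{e^*}=b).
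\]
All four numbers are positive, because $H$ has finite couplings and $0<u\le\Jeff(H;y,\lambda)<\infty$.

We first show that $c_0\ge d_1$. On $C$, opening $e^*$ does not change the clusters, so
\[
c_1=(e^u-1)\,c_0 .
\]
The ratio $c_1/d_1$ is the odds of $C$ when $e^*$ is frozen open. By (F4), deleting $F$ does not increase these odds. In $H$ alone the odds of $C$ are $t/(1-t)$, with $t$ as in \eqref{eq:eff}. Adding the open edge $e^*$ to $H$ removes one cluster on $C^c$ and none on $C$, which multiplies the odds by $q$. Thus
\[
\frac{c_1}{d_1}\ \ge\ \frac{qt}{1-t}\ =\ e^{\Jeff(H;y,\lambda)}-1\ \ge\ e^u-1 .
\]
The last two displays give $c_0\ge d_1$.

Next, let $m_b=\E_\phi[\bar L\mid C^c,\ \omega_{e^*}=b]$. On $C$, the state of $e^*$ affects neither the clusters nor the conditional law of the other edges. So $m=\E_\phi[\bar L\mid C,\ \omega_{e^*}=b]$ does not depend on $b$. Lemma~\ref{lem:explore} gives $m\le m_0$ and $m\le m_1$.

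Conditioning on $\omega_{e^*}=0$ recovers the network $F+H$. Therefore
\[
\Risk(F+H)-m=\frac{d_0(m_0-m)}{d_0+c_0}
\ \le\ \frac{d_0(m_0-m)+d_1(m_1-m)}{d_0+d_1}
=\E_\phi[\bar L\mid C^c]-m .
\]
The event $C^c$ depends only on the edges of $H$. By (F2), $\E_\phi[\bar L\mid C^c]$ is a weighted average of $\Risk(F+H'+e^*)$ over frozen versions $H'$ of $H$. One of these terms is at least the average.
\end{proof}

The next lemma uses an elementary bound. Suppose that $T_1,\dots,T_q\ge0$ and $\sum_cT_c\le W$. The function $s\mapsto e^s-1$ is superadditive on $[0,\infty)$, so $\sum_ce^{T_c}\le e^W+q-1$. Hence
\begin{equation}\label{eq:floor}
\frac{e^{T_c}}{\sum_de^{T_d}}\ \ge\ \frac1{e^W+q-1}\qquad\text{for every }c.
\end{equation}

\begin{lemma}[Merging]\label{lem:merge}
Let $B$ be a set of voters with total weight $W=\sum_{i\in B}w_i>0$. For $v\in[q]^B$ write $P(v\mid y)=\prod_{i\in B}K_{w_i}(v_i\mid y)$. There is a Markov kernel $Q$ from $[q]$ to $[q]^B$ such that
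\[
\sum_zK_W(z\mid y)\,Q(v\mid z)=P(v\mid y)\qquad\text{for all $v$ and $y$.}
\]
\end{lemma}

\begin{proof}
Put $\tau=(e^W-1)/(e^W+q-1)$, so that $K_W(z\mid y)=\tau\one{z=y}+(1-\tau)/q$. Let $\bar P(v)=\frac1q\sum_cP(v\mid c)$, and define
\[
Q(v\mid z)=\frac{P(v\mid z)-(1-\tau)\bar P(v)}{\tau}.
\]
This sums to one over $v$. Its average over $z$ is $\bar P(v)$, which gives the required identity. It is nonnegative exactly when
\[
\frac{P(v\mid z)}{\sum_cP(v\mid c)}\ \ge\ \frac{1-\tau}q=\frac1{e^W+q-1},
\]
and this is \eqref{eq:floor} with $T_c=\sum_{i\in B}w_i\one{v_i=c}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Discard every voter of weight zero and absorb its network into $H_0$. Apply Lemma~\ref{lem:rewire} to each remaining $H_i$ in turn, with $u=w_i$ and with $F$ equal to the rest of the current network. Then condition on the states of the edges of $H_0$, and choose an outcome whose risk is at least the average. We obtain a network $G'$ with $\Risk(G)\le\Risk(G')$. It consists of frozen edges and of one edge $\{y,\lambda_i\}$ of coupling $w_i$ for each voter.

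The clusters of the frozen open edges partition the voters into blocks. All voters in a block $B$ cast the same vote $z_B$. Let $W_B=\sum_{i\in B}w_i$. By \eqref{eq:potts}, the blocks outside the cluster of $y$ are independent given $y$, with $z_B\sim K_{W_B}(\cdot\mid y)$.

If a block lies in the cluster of $y$, it always votes for $y$. Replace its vote by a conditionally independent draw from $K_{W_B}(\cdot\mid y)$. By \eqref{eq:mono}, this does not lower the expected loss.

In the resulting model $y$ is uniform, and
\[
\Pr(y=c\mid z)\ \propto\ \exp\Big(\sum_BW_B\one{z_B=c}\Big)=e^{S_c}.
\]
So $\hat p_w$ is the exact posterior. Its expected loss is therefore at most that of any randomized rule based on $z$. One such rule passes each $z_B$ independently through the kernel of Lemma~\ref{lem:merge} and applies $\hat p_w$ to the simulated votes. Given $y$, those votes are independent with laws $K_{w_i}(\cdot\mid y)$. That rule has expected loss $\Rind^\ell(w)$, and so $\Risk(G)\le\Rind^\ell(w)$.
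\end{proof}

\subsection{Proof of Theorem~\ref{thm:patch}}

For $i\in\Nb$, give the voter $\lambda_i$ the network consisting of $\{y_0,y_i\}$ with coupling $a_i$ and $\{y_i,\lambda_i\}$ with coupling $h$. Sum over $y_i$ in this network. The value $\lambda_i=y_0$ has relative weight $e^{a_i+h}+q-1$, and each other value has relative weight $e^{a_i}+e^h+q-2$. So the effective coupling is the weight $w_i$ of \eqref{eq:weights}.

Different neighbors use different edges. By (A1) and (A2), the true network is equivalent to the sum of these paths and a remainder with nonnegative couplings.

\paragraph{The guarantee in (ii)}
Give the voter $\lambda_0$ the edge $\{y_0,\lambda_0\}$ with coupling $h$, taken from the remainder, and apply Theorem~\ref{thm:main}.

\paragraph{The guarantee in (i)}
Add a new variable $\lambda'$, joined only to $y_0$, with coupling $\bar h$. This leaves the law of the other variables unchanged. Given them, $\lambda'\sim K_{\bar h}(\cdot\mid y_0)$. Let $f(c,\lambda_\Nb)$ be the output of Algorithm~\ref{alg} when the sample's own prediction is $c$, and define
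\[
D(c)=\one{f(c,\lambda_\Nb)=y_0}-\one{c=y_0}.
\]
We must show that $\E D(\lambda_0)\ge\Gamma$. Theorem~\ref{thm:main}, applied to the voters $\lambda'$ and $\lambda_\Nb$, gives
\[
\E D(\lambda')\ \ge\ \Pr(\lambda'\ne y_0)-\Rind^{01}(\bar h,w_\Nb)=\Gamma .
\]

Now condition on all the original variables except $\lambda_0$. The conditional probability of $\lambda_0=c$ is proportional to $e^{T_c}$, where $T_c$ is the total coupling of the edges at $\lambda_0$ whose other variables all equal $c$. By (A3), $\sum_cT_c\le\bar h$.

By \eqref{eq:floor}, $\lambda_0$ takes each value $c\ne y_0$ with at least the probability that $\lambda'$ does. Consequently it takes the value $y_0$ with at most the probability that $\lambda'$ does. Since $D(c)\ge0$ for $c\ne y_0$ and $D(y_0)\le0$, we conclude that $\E D(\lambda_0)\ge\E D(\lambda')\ge\Gamma$.

\paragraph{Optimality}
Take the network that consists only of the paths above and the edge $\{y_0,\lambda_0\}$, with coupling $\bar h$ for (i) and $h$ for (ii). It satisfies the respective conditions. The voters are conditionally independent with exactly the assumed couplings, and all other predictions are independent of them and of $y_0$. The weighted vote is therefore the Bayes rule given all predictions, and it meets the stated bound with equality.

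In the network for (i), $\Gamma$ is the gain of the Bayes rule over $\lambda_0$, so $\Gamma\ge0$. If $\sum_iw_i\le\bar h$, then $\lambda_0$ always maximizes the posterior, and $\Gamma=0$. Otherwise, with positive probability all neighbors vote for one class other than $\lambda_0$. That class then has strictly larger posterior than $\lambda_0$, and $\Gamma>0$. \qed

\subsection{Proof of Proposition~\ref{prop:twohop}}

On a tree with $q=2$, an edge of coupling $J$ is a binary symmetric channel with correlation $\tanh(J/2)$, and the edges act independently. We specify the edges by their correlations.

The root $y_0$ has children $y_1,\dots,y_n$, with correlation $\varepsilon=\sqrt{\delta/n}$ for some $\delta>0$. Each $y_i$ has one child $y_i'$, with correlation $\frac12$ under $J$ and $\frac34$ under $J^*$. Every prediction has correlation $\theta=\frac45$ with its label. The prediction $\lambda_i'$ of $y_i'$ thus has correlation $\rho=\frac25$ with $y_i$ under $J$, and $\rho^*=\frac35$ under $J^*$.

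Under $J$, the posterior mean of $y_i$ given $(\lambda_i,\lambda_i')$ is
\[
M_i=\frac{\theta\lambda_i+\rho\lambda_i'}{1+\theta\rho\lambda_i\lambda_i'}=A\lambda_i+B\lambda_i',\qquad
A=\frac{\theta(1-\rho^2)}{1-\theta^2\rho^2},\quad B=\frac{\rho(1-\theta^2)}{1-\theta^2\rho^2}.
\]
The Bayes rule under $J$ is the sign of $W\lambda_0+S$, where $W=\artanh\theta=\frac12\log9$ and $S=\sum_i\artanh(\varepsilon M_i)$.

Under $J^*$, put
\[
\mu=\E[y_iM_i]=A\theta+B\rho^*,\qquad \nu=\E[M_i^2]=A^2+B^2+2AB\theta\rho^* .
\]
These two expressions agree when $\rho^*$ is replaced by $\rho$, because $M_i$ is then a posterior mean. Since $2A\theta=1.0752/0.8976>1$,
\[
\mu-\nu=B(\rho^*-\rho)(1-2A\theta)<0 .
\]

By symmetry we may condition on $y_0=1$. The $M_i$ are then bounded and i.i.d., with mean $\varepsilon\mu$ and second moment $\nu$. By the central limit theorem, $S$ converges in law to $Z\sim N(\delta\mu,\delta\nu)$ as $n\to\infty$. The error of the rule minus $0.1$ therefore converges to
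\begin{equation}\label{eq:excess}
0.9\Pr(Z<-W)-0.1\Pr(Z>W).
\end{equation}
A standard Gaussian exceeds $s$ with probability asymptotic to $e^{-s^2/2}/(s\sqrt{2\pi})$ as $s\to\infty$. Hence
\[
\lim_{\delta\to0}\frac{\Pr(Z>W)}{\Pr(Z<-W)}=e^{2W\mu/\nu}=9^{\mu/\nu}<9 .
\]
So \eqref{eq:excess} is positive for small $\delta$. Fixing such a $\delta$ and taking $n$ large proves the proposition. \qed

\end{document}
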